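# Degenerate trust region problems and exact recovery of regular cliques in semirandom graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clique is *regular* if all vertices outside it have the same number $c$ of non-neighbors in it. Busygin showed that such a clique gives a stationary point of the Motzkin–Straus objective on a sphere, and raised the problem of degenerate instances, where this point is not isolated. We show that three random non-edges per vertex make the problem tractable, however degenerate it remains. Let an $n$-vertex graph have a regular clique of size $k$, where $C_0\le k\le n/C_0$ for an absolute constant $C_0$, and $3\le c\le k/3$. The graph is arbitrary, except that each outside vertex draws three of its $c$ non-neighbors at random after everything else is fixed. Then a randomized polynomial time algorithm outputs a list containing the clique, with probability tending to 1 as $k\to\infty$. Without the random choices, finding any clique of size $k$ is NP-hard.

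As a consequence, a randomly attached regular clique in a random graph with non-edge density $p=c/k\le 1/2$ is the unique maximum clique, and is found, with high probability once $7p^{-1}\ln(n/k)\le k\le n/C_0$. The known algorithms for ordinary planted cliques need $k$ of order $\sqrt{n/p}$.

*Key words:* maximum clique, Motzkin–Straus theorem, trust region, regular clique, semirandom graph, Littlewood–Offord inequality

## 1 Introduction

Throughout, $G(V,E)$ is a simple graph on $n$ vertices, $A_G$ is its adjacency matrix, and $\bar A$ is the adjacency matrix of its complement. A *non-neighbor* of a vertex $v$ is any other vertex not adjacent to $v$. A *clique* is a set of pairwise adjacent vertices, and $\omega(G)$ is the largest size of a clique. We write $\mathbf 1_S$ for the characteristic vector of $S\subseteq V$, and $\mathbf 1=\mathbf 1_V$.

It is NP-hard to approximate $\omega(G)$ within $n^{1-\epsilon}$ [28], so clique algorithms are often judged by their ability to find a hidden clique. In the usual model a $k$-clique is planted in a random graph whose non-edges have probability $p\le 1/2$. The known polynomial time algorithms need $k$ of order at least $\sqrt{n/p}$ [1,11,21], and sum-of-squares lower bounds suggest that this barrier is real [3,20]. The cliques that occur by chance have only order $p^{-1}\ln(np)$ [17]. In the *semirandom* model of Feige and Kilian [16] the graph outside the clique is arbitrary. Recent algorithms for that model approach the same barrier from above when $p=1/2$ [5,8].

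The QUALEX-MS heuristic of Busygin [9] differs from the usual spectral methods. It replaces the nonnegativity constraint of the Motzkin–Straus program by a sphere, and examines stationary points besides the global optimum. It is very successful on the camouflaged instances of Brockington and Culberson [7]. Its theoretical basis is that a *regular* clique, one in which every outside vertex has the same number $c$ of non-neighbors, gives a stationary point exactly. This does not yet give an algorithm for such cliques. When the Lagrange multiplier is an eigenvalue of high multiplicity, the point lies in a large affine space of other stationary points. The conclusion of [9] asks for a wider class of instances on which the optimum is directly computable, and for a method that handles this degeneracy.

The underlying linear system also appears in the theory of regular sets [10], and related random models have been studied in community detection. Brito et al. [6] recover a regular bisection efficiently when its eigenvalue lies outside the bulk of the spectrum. Barucca [4] conjectured, with numerical evidence, that recovery remains possible inside the bulk. The hardness conjectures of [2,22] include noise in order to exclude such algebraic attacks. These works concern wholly random graphs, in which accidental eigenvalues are not expected; for the eigenvalue zero of random regular graphs this is proved in [19,23]. Such reasoning cannot apply when the rest of the graph is arbitrary, since the multiplicity may then be linear in $n$.

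In this paper we recover regular cliques without any bound on the multiplicity. Take any graph with a regular clique, where $C_0\le k\le n/C_0$ and $3\le c\le k/3$. Let each outside vertex replace three of its non-neighbors in the clique by random ones. We prove that, with high probability, a polynomial time algorithm lists the clique. This is a smoothed analysis in the sense of [26], and no condition like $k\ge\sqrt{n/p}$ enters it. The main step shows that the space of stationary points, although it may be huge, has very small dimension when projected to a constant fraction of the clique. Two restrictions should be kept in mind: regularity must be exact, and, unlike in [16], the arbitrary part of the graph is fixed before the random choices.

The proof builds on three earlier ideas. Littlewood–Offord estimates were applied to symmetric random matrices by Costello, Tao and Vu [14]. Resampling two rows while keeping their sum was used by Cook [13]. Fixing a few coordinates of a kernel in order to freeze others resembles the pinning argument of [12].

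Section 2 describes the stationary points, proves worst-case hardness, and defines the model. Section 3 proves the projection theorem. Section 4 gives the algorithm and the main result, Theorem 11 and Corollary 12. Section 5 treats random graphs, and Section 6 contains concluding remarks.

## 2 Regular cliques and degenerate stationary points

Motzkin and Straus [24] proved that the maximum of $x^TA_Gx$ over the standard simplex is $1-1/\omega(G)$. The trust region program of [9], for unit weights, is

$$\max\ x^TA_Gx\qquad\text{s.t. }\ \mathbf 1^Tx=1,\quad x^Tx=\rho^2. \tag{1}$$

We leave the radius $\rho$ free. Thus a *stationary point with multiplier* $\mu$ is a vector $x$ such that $\mathbf 1^Tx=1$ and $A_Gx-\mu x$ is a multiple of $\mathbf 1$. The next notion goes back to Neumaier [25].

**Definition 1** *A clique $Q$ is* regular with defect $c\ge1$ *if every vertex outside $Q$ has exactly $c$ non-neighbors in $Q$.*

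For such a clique put

$$M=\bar A+cI,\qquad K=\ker M .$$

The following restates [9, Corollary 9] so as to describe all stationary points with the same multiplier.

**Proposition 2** *Let $Q$ be a regular clique of size $k$ and defect $c$. Then $M\mathbf 1_Q=c\mathbf 1$. The stationary points of (1) with multiplier $c-1$ are exactly the vectors $y/k$ such that*

$$My=c\mathbf 1, \tag{2}$$

*that is, such that $y\in\mathbf 1_Q+K$.*

**PROOF.** The first claim is Definition 1. If $\mathbf 1^Tx=1$, then $A_Gx-(c-1)x=\mathbf 1-Mx$. So $x$ is stationary with multiplier $c-1$ if and only if $Mx=t\mathbf 1$ for some $t$. Multiplying by $\mathbf 1_Q^T$ gives $t=c/k$. Conversely, multiplying (2) by $\mathbf 1_Q^T$ gives $\mathbf 1^Ty=k$. □

If $K=\{0\}$, one linear system reveals $Q$. In general no efficient method can be expected.

**Proposition 3** *For every constant $C$, it is NP-hard to find a clique of size $k$ in a graph on $n\ge Ck$ vertices that is promised to have a regular clique of size $k$ and defect 5.*

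**PROOF.** Exact cover by triples is NP-complete when there are $N$ elements and $N$ triples and each element lies in three triples [18]. Given such an instance, we build a graph by listing its non-edges.

For each triple $t$ take two vertices labeled $t^+$ and two labeled $t^-$, with each $t^+$ non-adjacent to each $t^-$. For each element $e$ take three pairwise non-adjacent vertices $(e,t)$, one for each $t\ni e$. Make $(e,t)$ non-adjacent to both vertices $t^-$, and to the vertices $s^+$ of the two other triples $s\ni e$.

A clique has at most two vertices for each triple and one for each element. It has size $k=3N$ exactly when it encodes an exact cover. In that case an unused vertex of a triple has $2+3$ non-neighbors in the clique, and an unused vertex of an element has $1+2+2$. So the clique is regular with defect 5.

Finally, add $\lceil Ck\rceil$ pairwise non-adjacent vertices, each also non-adjacent to the 15 vertices of five fixed elements. They preserve regularity and lie in no clique of size $k$. □

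We therefore allow a small amount of randomness.

**Definition 4** *Let $3\le r\le c\le k/2$ and $c-r\le k/3$. A* semirandom instance *with parameters $(n,k,c,r)$ is formed as follows.*

1. *Fix a clique $Q\subseteq V$ of size $k$ and an arbitrary graph on $O=V\setminus Q$.*
2. *For each $v\in O$ fix an arbitrary set $F_v\subseteq Q$ of size $c-r$.*
3. *Independently for each $v\in O$, choose a uniformly random $r$-subset $R_v$ of $Q\setminus F_v$. The set of non-neighbors of $v$ in $Q$ is $D_v=F_v\cup R_v$.*

The case $r=3$ is the perturbation described in the introduction. The case $r=c$ is the uniform distribution over all ways to attach a regular clique to a given graph.

The randomness does not remove the degeneracy. Let $m=|O|$, and let the non-edges in $O$ form $m/(2c)$ disjoint copies of $K_{c,c}$. Each copy has the eigenvalue $-c$, and the rows of $Q$ impose only $k$ further equations. Hence $\dim K\ge m/(2c)-k$ for every outcome.

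From now on we assume

$$k\ge C_0,\qquad n\ge C_0k, \tag{3}$$

where $C_0$ is a sufficiently large absolute constant. We put $m=n-k$ and $k'=|Q\setminus F_v|=k-c+r$, so that $k'\ge 2k/3$.

## 3 The projection of the kernel to the clique

Write $M=M_0+B$, where $B$ has ones in the positions $(v,q)$ and $(q,v)$ with $q\in R_v$, and zeros elsewhere. In this section we use only that $M_0$ is a fixed real symmetric matrix.

We need three standard estimates.

- A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$ (Chernoff).
- A sum of $m$ independent indicators exceeds its mean by $\gamma m$ with probability at most $e^{-2\gamma^2m}$ (Hoeffding).
- The sum of a uniformly random subfamily of $t$ nonzero reals takes any given value with probability at most $2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}$ (Erdős [15]).

We also use that a real vector space is not a finite union of proper subspaces. Given finitely many linear forms on a space, we call a vector *generic* if it is annihilated only by those of them that vanish on the whole space.

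**Lemma 5** *Let $\mathcal S$ be a subset of a real vector space of dimension at most $s$. Let $\ell_1,\dots,\ell_t$ be independent random linear forms, each with finitely many possible values, such that $\Pr[\ell_j(z)\ne0]\ge\theta$ for all $j$ and all $z\in\mathcal S$. If $t\theta\ge2s$, then the forms have a common zero in $\mathcal S$ with probability at most $e^{-t\theta/8}$.*

**PROOF.** Reveal the forms in order, and let $W_j$ be the common kernel of the first $j$. Call step $j$ successful if $W_{j-1}\cap\mathcal S=\emptyset$ or $W_j\ne W_{j-1}$. Given the past, each step succeeds with probability at least $\theta$. If $W_t$ meets $\mathcal S$, every success has lowered the dimension, so there were at most $s$ successes. Chernoff's bound finishes the proof. □

To bound $\theta$ we use a coupling. Fix $v\in O$. Choose distinct $a,b,h\in Q\setminus F_v$ uniformly, and then $r-2$ further elements of $Q\setminus F_v$ uniformly. Adding either $\{a,h\}$ or $\{b,h\}$ to those elements gives a set distributed as $R_v$. If $z_a\ne z_b$, the sums of $z$ over the two sets differ. Hence, for any fixed vector $z$, number $\tau$ and set $X\subseteq Q$,

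$$\Pr\Big[\sum_{q\in R_v}z_q\ne\tau\ \text{ and }\ R_v\not\subseteq X\Big]\ \ge\ \frac12\Pr[z_a\ne z_b\ \text{ and }\ h\notin X]. \tag{4}$$

Call $z\in\mathbb R^V$ *spread* if it takes each value on fewer than $0.45k$ vertices of $Q$. Put $\delta=10^{-3}$.

**Lemma 6** *With probability at least $1-e^{-m/200}$, every spread vector in $K$ has more than $\delta m$ nonzero entries in $O$.*

**PROOF.** Fix $Z\subseteq O$ of size $\lfloor\delta m\rfloor$, and let $\mathcal S$ consist of the spread vectors supported on $Q\cup Z$. The $m$ forms

$$(Mz)_v=(M_0z)_v+\sum_{q\in R_v}z_q,\qquad v\in O,$$

are independent. For spread $z$ we have $\Pr[z_a=z_b]\le0.45k/k'\le0.675$. So (4) with $X=\emptyset$ permits $\theta=1/8$. Since $m/8\ge2(k+\delta m)$, Lemma 5 shows that $K$ meets $\mathcal S$ with probability at most $e^{-m/64}$. There are at most $(e/\delta)^{\delta m}\le e^{0.008m}$ choices of $Z$. □

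For $v\in V$, let $\varphi_v$ be the linear form $z\mapsto z_v$ *on the space $K$*. The *rank* of a vertex set is the dimension of the span of its forms. Equivalently, it is the dimension of the projection of $K$ to that set. The next lemma is where the symmetry of $M$ is used.

**Lemma 7** *Let $a_1,b_1,\dots,a_L,b_L$ be distinct vertices, and put*

$$W=\{z\in\mathbb R^V: z_{a_i}=z_{b_i}\text{ for all }i\},\qquad K'=\{z\in W: y^TMz=0\text{ for all }y\in W\}.$$

*If the forms $\varphi_{a_i}-\varphi_{b_i}$ are linearly independent, then $K'=K\cap W$.*

**PROOF.** Clearly $K\cap W\subseteq K'$. Let $z\in K'$. Then $Mz$ is orthogonal to $W$, so $Mz=\sum_i\alpha_i(\mathbf 1_{\{a_i\}}-\mathbf 1_{\{b_i\}})$ for some numbers $\alpha_i$. For every $y\in K$,

$$0=(My)^Tz=y^TMz=\sum_i\alpha_i(\varphi_{a_i}-\varphi_{b_i})(y).$$

By independence all $\alpha_i$ vanish, so $z\in K$. □

An *$L$-chain* is a sequence of triples $(v_i,a_i,b_i)$, $i=1,\dots,L$, such that

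1. $v_i\in O$, $a_i\in R_{v_i}$ and $b_i\in Q\setminus D_{v_i}$;
2. the $2L$ vertices $a_i,b_i$ are distinct;
3. the $2L$ forms $\varphi_{v_i}$ and $\varphi_{a_i}-\varphi_{b_i}$ are linearly independent.

We show that chains are rare on average, but abundant if every large subset of $Q$ has high rank.

**Lemma 8** *The expected number of $L$-chains is at most $k^{2L}(3mr/k)^{L/2}$.*

**PROOF.** Fix distinct $a_1,b_1,\dots,a_L,b_L\in Q$. For every $v\in O$, reveal the part of $R_v$ outside these pairs and the numbers $|R_v\cap\{a_i,b_i\}|$. Call this information $\mathcal F$. It determines the sets

$$T_i=\{v\in O:\ a_i,b_i\notin F_v,\ \ |R_v\cap\{a_i,b_i\}|=1\}.$$

What remains unknown is which of $a_i,b_i$ belongs to $R_v$, for each $i$ and each $v\in T_i$. Given $\mathcal F$, these choices are independent fair coins.

For $y,z\in W$, the value $y^TMz$ does not depend on the coins. Hence $\mathcal F$ determines the space $K'$ of Lemma 7. Choose $z\in K'$, depending only on $\mathcal F$, that is generic for the coordinate forms. Let $t_i$ be the number of its nonzero entries in $T_i$.

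Suppose that a chain with the given pairs exists. Then $K'=K\cap W$ by Lemma 7. In any such chain, $\varphi_{v_i}$ is not in the span of the forms $\varphi_{a_j}-\varphi_{b_j}$, so it does not vanish on $K\cap W$. Thus $z_{v_i}\ne0$. Also $v_i\in T_i$. So there are at most $\prod_it_i$ chains with these pairs.

Moreover, the existence of a chain forces $Mz=0$. In particular, for each $i$,

$$(M_0z)_{a_i}+\sum_{v:\ a_i\in R_v}z_v=0 .$$

Given $\mathcal F$, this prescribes the sum of $z$ over a uniformly random subset of $T_i$, and these subsets are independent for different $i$. If all $t_i$ are positive, Erdős's bound shows that the $L$ equations hold with probability at most $\prod_it_i^{-1/2}$. If some $t_i$ is zero, there is no chain. The conditional expected number of chains is therefore at most

$$\prod_it_i^{1/2}\le\prod_i|T_i|^{1/2}.$$

A set $R_v$ meets each of $j$ given disjoint pairs with probability at most $(2r/k')^j$. Expanding the product and using independence over $v$, we obtain

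$$\mathbb E\prod_i|T_i|\le(2mr/k')^L\le(3mr/k)^L .$$

Now apply Jensen's inequality and sum over the at most $k^{2L}$ choices of pairs. □

Put

$$\varepsilon_L=\left(\frac{10^{11}k}{rn}\right)^{L/2}.$$

**Theorem 9** *Assume (3), and let $L$ be an integer with $1\le L\le10^{-5}k$. With probability at least $1-1/(2k)-\varepsilon_L$, a semirandom instance has a set $Q_1\subseteq Q$ of size at least $0.45k$ and rank at most $2L$.*

**PROOF.** Let $P\subseteq Q$ have at most $2L$ elements. By Markov's inequality,

$$\Pr[\,|R_v\cap P|>r/2\,]\le 4L/k'\le\delta/4 .$$

By Hoeffding's bound, with probability at least $1-2^ke^{-\delta^2m/8}$, for every such $P$ at most $\delta m/2$ vertices $v$ have $|R_v\cap P|>r/2$. By (3), this property and that of Lemma 6 both hold with probability at least $1-1/(2k)$.

Assume that both hold and that no set $Q_1$ exists. For a space $\Phi$ of forms on $K$, divide $Q$ into *classes*, putting $q$ and $q'$ together when $\varphi_q-\varphi_{q'}\in\Phi$. A class has rank at most $\dim\Phi+1$. So if $\dim\Phi\le2L-1$, all classes have fewer than $0.45k$ elements.

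We build chains one triple at a time. Suppose that fewer than $L$ triples have been chosen. Let $P$ be the set of their vertices in $Q$, and let $\Phi$ be the span of their forms. Then $\dim\Phi\le2L-2$.

Take a generic vector in the subspace of $K$ annihilated by $\Phi$. Its level sets on $Q$ are the classes for $\Phi$, so it is spread. By Lemma 6, more than $\delta m$ vertices $v\in O$ have $\varphi_v\notin\Phi$. At least $\delta m/2$ of them satisfy $|R_v\setminus P|\ge r/2$. Choose such a $v$, and choose $a\in R_v\setminus P$.

Next choose $b\in Q$ outside $D_v\cup P$ and outside the class of $a$ for the space $\Phi+\mathbb R\varphi_v$. There are at least

$$k-c-2L-0.45k\ge k/25$$

choices. The triple $(v,a,b)$ extends the chain.

Hence the number of $L$-chains is at least

$$\left(\frac{\delta m}2\cdot\frac r2\cdot\frac k{25}\right)^L=(10^{-5}mrk)^L .$$

By Lemma 8 and Markov's inequality, so many chains occur with probability at most $(3\cdot10^{10}k/(mr))^{L/2}\le\varepsilon_L$. □

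## 4 The recovery algorithm

The algorithm grows a clique $S$. It keeps the whole affine space of stationary points compatible with $S$, and guesses only when no vertex is forced.

**Algorithm 1 (Stationary Point Propagation)**

**Input:** *a graph $G(V,E)$, an integer $c$.*

**Output:** *a maximal clique $S$.*

1. *Set $S:=\emptyset$ and $U:=V$.*
2. *Form the linear system*
$$My=c\mathbf 1,\qquad y_v=1\ \ (v\in S),\qquad y_v=0\ \ (v\notin S\cup U). \tag{5}$$
3. *Choose $v\in U$ by the first rule that applies:*
   - **3.1.** *if (5) is solvable and a vertex of $U$ has value 1 in all solutions, choose it;*
   - **3.2.** *if a vertex of $U$ has fewer than $c$ non-neighbors in $U$, choose it;*
   - **3.3.** *choose a uniformly random vertex of $U$.*
4. *Add $v$ to $S$. Remove $v$ and its non-neighbors from $U$.*
5. *If $U\ne\emptyset$, go to 2. Otherwise STOP.*

The system (2) is solved once by Gaussian elimination. At most $n$ equations are added later, and each costs $O(n^2)$ operations. So does each execution of step 3. One run therefore takes $O(n^3)$ arithmetic operations. The numbers stored are ratios of minors of an integer matrix with entries at most $n$, so the bit complexity is polynomial.

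For $X\subseteq Q$ put

$$Z(X)=\{v\in O: D_v\subseteq X\}.$$

Call a nonempty set $X\subseteq Q$ an *obstacle* if $|Z(X)|\ge|X|$ and some $z\in K$ is supported on $X\cup Z(X)$ and is nonzero at every vertex of $X$.

**Lemma 10** *Under (3), with probability at least $1-1/(2k)$ a semirandom instance has no obstacle of size at most $0.6k$.*

**PROOF.** Fix $X$ of size $s$, where $1\le s\le0.6k$, and put

$$d=s-(c-r),\qquad\lambda=s\ln(ek/s).$$

Then $s\le\lambda\le k$ and $\binom ks\le e^\lambda$. If $d<r$, then $Z(X)$ is empty, so assume $d\ge r\ge3$. The events $v\in Z(X)$ are independent. Each requires $F_v\subseteq X$ and has probability at most

$$(d/k')^3\le(s/k)^3\le0.216 .$$

We claim that $X$ is an obstacle with probability at most $2e^{-3\lambda/2}$.

*Case 1: $md/k\ge12000\lambda$.* By Hoeffding's bound, $|Z(X)|>m/3$ with probability at most $e^{-m/40}\le e^{-2\lambda}$. Condition on $Z(X)=Z$, where $|Z|\le m/3$. The sets $R_v$ with $v\in O\setminus Z$ remain independent, each conditioned on $D_v\not\subseteq X$.

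Let $z$ be supported on $X\cup Z$, with parts $u\in\mathbb R^X$ and $w\in\mathbb R^Z$. For $v\in O\setminus Z$,

$$(Mz)_v=g_v(u)+f_v(w),\qquad g_v(u)=\sum_{q\in D_v\cap X}u_q ,$$

where the forms $f_v$ depend only on $Z$ and on the fixed graph on $O$. Choose $Z_1\subseteq O\setminus Z$ indexing a basis of their span. Then $|Z_1|\le|Z|$, and $f_v=\sum_{j\in Z_1}\alpha_{vj}f_j$ for fixed numbers $\alpha_{vj}$. Condition also on the sets $R_j$ with $j\in Z_1$. If $Mz=0$, then

$$g_v(u)-\sum_{j\in Z_1}\alpha_{vj}g_j(u)=0\qquad\text{for all }v\in O\setminus(Z\cup Z_1). \tag{6}$$

These are at least $m/3$ independent random equations in $u$ alone.

Fix $u$ with no zero entry, and extend it by zero to $Q$. The set $Q\setminus F_v$ has at least $d$ elements in $X$, and at least $k-0.6k-k/3=k/15$ elements outside $X$. In (4) we have $u_a\ne u_b$ whenever exactly one of $a,b$ lies in $X$. Since $R_v\not\subseteq X$ implies $D_v\not\subseteq X$, each equation in (6) fails with conditional probability at least

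$$\frac{d\,(k/15)(k/15-1)}{k^3}\ge\frac d{240k}=:\theta .$$

Here $m\theta/3\ge16\lambda\ge2s$. By Lemma 5, the system (6) has a solution with no zero entry with probability at most $e^{-2\lambda}$. The claim follows in this case.

*Case 2: $md/k<12000\lambda$.* Put $\eta=d/k$ and $\xi=s/k$. Then $\eta\le\xi$ and $\eta<12000k/m$. Since $(d/k')^3\le4\eta^3$,

$$\Pr[\,|Z(X)|\ge s\,]\le(4em\eta^3/s)^s .$$

Moreover,

$$\frac{4em\eta^3}s\le48000e\,\eta^2\ln\frac e\xi\le\xi^{3/2}\cdot48000e\sqrt\eta\,\ln\frac e\eta\le(\xi/e)^{3/2}.$$

The last step holds because $\eta$ is as small as we wish when $C_0$ is large. So the probability is at most $e^{-3\lambda/2}$, as claimed.

Summing over $X$, the probability of an obstacle is at most

$$2\sum_{s=3}^k\Big(\frac s{ek}\Big)^{s/2}\le\frac2{(ek)^{3/2}}\sum_{s\ge3}s^{3/2}e^{-(s-3)/2}\le\frac1{2k}.\qquad\square$$

We can now prove the main result.

**Theorem 11** *Consider a semirandom instance with $k\ge C_0$ and $n\ge C_0k$, and an integer $L$ with $1\le L\le10^{-5}k$. With probability at least $1-1/k-\varepsilon_L$, the instance is such that one run of Algorithm 1 returns $Q$ with probability at least*

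$$\left(\frac k{20n}\right)^{2L}.$$

**PROOF.** Assume the conclusions of Theorem 9 and Lemma 10. Suppose that at some stage $S\subseteq Q$, and let $X=Q\setminus S$. Then $U=X\cup Z(X)$, and the solutions of (5) form the set $\mathbf 1_Q+K_X$, where

$$K_X=\{z\in K:\ z\text{ is supported on }X\cup Z(X)\}.$$

If $X=\emptyset$, then $U=\emptyset$ and the algorithm returns $Q$. Assume $X\ne\emptyset$.

Rule 3.1 can only choose a vertex of $Q$, because $\mathbf 1_Q$ solves (5). The same is true of rule 3.2, because every vertex of $Z(X)$ has $c$ non-neighbors in $X$.

If rule 3.1 does not apply, a generic $z\in K_X$ is nonzero throughout $X$. The vertices of $X$ have in total $c|Z(X)|$ non-neighbors in $U$, counted with multiplicity. So if rule 3.2 does not apply either, then $|Z(X)|\ge|X|$. Thus rule 3.3 is reached only when $X$ is an obstacle, and then $|S|<0.4k$.

At such a step $Q_1\setminus S$ is a subset of $U$ with at least $k/20$ elements. Call the step *lucky* if it chooses one of them. Given the past, this has probability at least $k/(20n)$.

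The vector $z$ above vanishes on $S$ but not at the vertex chosen in a lucky step. Hence each lucky step raises the rank of $S\cap Q_1$. This rank never exceeds $2L$. So a run whose random steps are all lucky makes at most $2L$ of them, keeps $S$ inside $Q$, and returns $Q$. □

**Corollary 12** *For a semirandom instance with $k\ge C_0$ and $n\ge C_0k$, the outputs of $n^3$ independent runs of Algorithm 1 include $Q$ with probability at least $1-1/k-2n^{-1/6}$. In particular, with this probability a clique of size at least $k$ is found in $O(n^6)$ arithmetic operations.*

**PROOF.** Put $\beta=n/k$ and $L=\lfloor\ln n/\ln\beta\rfloor$. Then

$$1\le L\le1+\ln k\le10^{-5}k,\qquad\sqrt n\le\beta^L\le n .$$

Since $\beta\ge C_0$, we have $\varepsilon_L\le\beta^{-L/3}\le n^{-1/6}$ and $(20\beta)^{2L}\le\beta^{5L/2}\le n^{5/2}$. On an instance satisfying Theorem 11, all runs miss $Q$ with probability at most $e^{-\sqrt n}\le n^{-1/6}$. □

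The algorithm does not need $k$ or $r$. If $c$ is unknown, all its values can be tried at the cost of a factor $n$. The result is stated for a list because the graph on $O$ may contain cliques larger than $Q$.

Other choices of $L$ give smaller running times. If $k$ and $rn/k$ tend to infinity, then $L=1$ is enough, so two guessed vertices suffice with high probability. If $k=n^{1-o(1)}$ and (3) holds, we may let $L$ grow slowly and obtain $Q$ with high probability in $n^{3+o(1)}$ operations.

## 5 Maximum cliques in random graphs

We now take the graph on $O$ to be random, with the same density as that between $O$ and $Q$. This is the regular counterpart of the usual planted clique model.

**Theorem 13** *Let $n\ge C_0k$ and $7\ln(n/k)\le c\le k/2$, and put $p=c/k$. Let each vertex of $O$ have a uniformly random set of $c$ non-neighbors in the clique $Q$, and let each pair in $O$ be a non-edge with probability $p$, all independently. As $k\to\infty$, with probability $1-o(1)$ the set $Q$ is the unique maximum clique and is found in polynomial time.*

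**PROOF.** Given the graph on $O$, this is a semirandom instance with $r=c$. By Corollary 12 it remains to prove that $Q$ is the unique maximum clique.

Put $\beta=n/k$ and $s=\lceil k/3\rceil$. The expected number of $s$-cliques in $O$ is at most

$$\Big(\frac{em}s\,e^{-p(s-1)/2}\Big)^s\le\big(3e\beta\,e^{1/4-c/6}\big)^s\le(11\beta^{-1/6})^s=o(1).$$

Assume that there is none. Let $Q'\ne Q$ be a clique of size at least $k$, and let $j=|Q'\setminus Q|$. Then $1\le j<k/3$. The $j$ sets $D_v$ with $v\in Q'\setminus Q$ all lie in $Q\setminus Q'$, which has at most $j$ elements. For a given $j$, such a configuration exists with probability at most

$$\binom mj\binom kj\Big(\frac jk\Big)^{cj}\le\Big(e^2\beta\,(j/k)^{c-2}\Big)^j\le(j/k)^j ,$$

since $e^2\beta\,3^{3-c}\le1$. The sum over $1\le j<k/3$ is $O(1/k)$. □

In these parameters the spectral barrier $k\approx\sqrt{n/p}$ reads $c\approx n/k$. Theorem 13 lowers the requirement to $7\ln(n/k)$.

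Below the barrier, the clique is far from being a global optimum of (1). Indeed, let $c=o(n/k)$. Then $mp\to\infty$ and $c=o(\sqrt{mp})$. By the semicircle law [27] and interlacing, $M$ has $(1/2-o(1))n$ eigenvalues of each sign with high probability. The Hessian of the Lagrangian of (1) at $\mathbf 1_Q/k$ is $-2M$ on a tangent space of codimension 2. So the clique is a saddle point, with about as many ascent directions as descent directions.

## 6 Remarks and conclusions

For regular cliques with $C_0\le k\le n/C_0$ and $3\le c\le k/3$, the difficulty of degenerate trust region problems does not survive a small perturbation. The problem is NP-hard in the worst case (Proposition 3), but three random non-edges per outside vertex make it solvable in randomized polynomial time with high probability (Corollary 12). This supports the proposal of [9] to examine non-global stationary points. It also suggests how to treat a multiple eigenvalue: keep the whole affine space and look for its constant coordinates.

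Our guarantee concerns Algorithm 1, not QUALEX-MS itself, and the constants in the proof are far too large to explain benchmark results. It has no bearing on the ordinary planted clique problem, where the defect varies from vertex to vertex.

Several cases remain open. Lemma 10 uses $r\ge3$, and we do not know whether one random non-edge per vertex is enough. The exchange of two clique vertices in Lemma 8 preserves weighted regularity only when their weights are equal, so general weights need a further argument. It would be most interesting to allow the graph on $O$ to be chosen after the random non-edges, as in [16].

## References

[1] N. Alon, M. Krivelevich, and B. Sudakov, Finding a large hidden clique in a random graph, *Random Structures Algorithms* **13** (1998) 457–466.

[2] A.S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A.S. Wein, Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs, in: *Proc. COLT* (2021), arXiv:2008.12237.

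[3] B. Barak, S. Hopkins, J. Kelner, P.K. Kothari, A. Moitra, and A. Potechin, A nearly tight sum-of-squares lower bound for the planted clique problem, *SIAM J. Comput.* **48** (2019) 687–735.

[4] P. Barucca, Spectral partitioning in equitable graphs, *Phys. Rev. E* **95** (2017) 062310.

[5] J. Błasiok, R.-D. Buhai, P.K. Kothari, and D. Steurer, Semirandom planted clique and the restricted isometry property, in: *Proc. FOCS* (2024).

[6] G. Brito, I. Dumitriu, S. Ganguly, C. Hoffman, and L.V. Tran, Recovery and rigidity in a regular stochastic block model, in: *Proc. SODA* (2016), arXiv:1507.00930.

[7] M. Brockington and J.C. Culberson, Camouflaging independent sets in quasi-random graphs, in: *Cliques, Coloring, and Satisfiability*, DIMACS Series **26** (AMS, 1996) 75–88.

[8] R.-D. Buhai, P.K. Kothari, and D. Steurer, Algorithms approaching the threshold for semi-random planted clique, in: *Proc. STOC* (2023).

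[9] S. Busygin, A new trust region technique for the maximum weight clique problem, *Discrete Appl. Math.* **154** (2006) 2080–2096.

[10] D.M. Cardoso, V.V. Lozin, C.J. Luz, and M.F. Pacheco, Efficient domination through eigenvalues, *Discrete Appl. Math.* **214** (2016) 54–62.

[11] A. Coja-Oghlan, Finding large independent sets in polynomial expected time, *Combin. Probab. Comput.* **15** (2006) 731–751.

[12] A. Coja-Oghlan, A.A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, The rank of sparse random matrices, *Random Structures Algorithms* **62** (2023) 68–130.

[13] N.A. Cook, On the singularity of adjacency matrices for random regular digraphs, *Probab. Theory Related Fields* **167** (2017) 143–200.

[14] K.P. Costello, T. Tao, and V. Vu, Random symmetric matrices are almost surely nonsingular, *Duke Math. J.* **135** (2006) 395–413.

[15] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* **51** (1945) 898–902.

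[16] U. Feige and J. Kilian, Heuristics for semirandom graph problems, *J. Comput. System Sci.* **63** (2001) 639–671.

[17] A.M. Frieze, On the independence number of random graphs, *Discrete Math.* **81** (1990) 171–175.

[18] T.F. Gonzalez, Clustering to minimize the maximum intercluster distance, *Theoret. Comput. Sci.* **38** (1985) 293–306.

[19] J. Huang, Invertibility of adjacency matrices for random $d$-regular graphs, *Duke Math. J.* **170** (2021) 3977–4032.

[20] C. Jones, A. Potechin, G. Rajendran, M. Tulsiani, and J. Xu, Sum-of-squares lower bounds for sparse independent set, in: *Proc. FOCS* (2021).

[21] D. Kunisky and S. Mao, Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques, arXiv:2609.24780 (2026).

[22] D. Kunisky and X. Yu, Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs, arXiv:2404.17012 (2024).

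[23] A. Mészáros, The distribution of sandpile groups of random regular graphs, *Trans. Amer. Math. Soc.* **373** (2020) 6529–6594.

[24] T.S. Motzkin and E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* **17** (1965) 533–540.

[25] A. Neumaier, Regular cliques in graphs and special $1\frac12$-designs, in: *Finite Geometries and Designs*, London Math. Soc. Lecture Note Ser. **49** (1981) 244–259.

[26] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004) 385–463.

[27] L.V. Tran, V.H. Vu, and K. Wang, Sparse random graphs: eigenvalues and eigenvectors, *Random Structures Algorithms* **42** (2013) 110–134.

[28] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, *Theory of Computing* **3** (2007) 103–128.
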